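# Factorised Representations of Join Queries: Nearly Tight Bounds in Terms of Submodular Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorised databases store the result of a join query as a $\{\cup,\times\}$-circuit. For a fixed query of submodular width $w$ and a database of size $N$, size $N^{O(w)}$ always suffices. Berkholz and Vinall-Smeeth proved a worst-case lower bound of $N^{\Omega(w^{1/4})}$ for queries of unrestricted arity and asked for the gap to be closed.

We close it up to a factor $\log\log w$ in the exponent. First, every connected query of sufficiently large submodular width $w$ requires size $N^{\Omega(w/\sqrt{\log w})}$ on suitable databases. This holds even for semidefinite extended formulations, which simulate circuits. Second, there are queries of submodular width at least $w$ whose results have circuits of size $N^{O(w\log\log w/\sqrt{\log w})}$ on all large databases. The best exponent that submodular width can guarantee is therefore $w/(\log w)^{1/2+o(1)}$. Both results are unconditional.

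## 1 Introduction

The result of a join can be far larger than its input, so *factorised databases* keep it in compressed form. How much can be saved depends on the shape of the query. We ask: *how precisely does submodular width predict the size of the best representation?*

The standard format is the $\{\cup,\times\}$-circuit, or d-representation. It assembles the result from assignments to single variables by unions and Cartesian products, and may share intermediate results. For example, $R(x,y)\wedge S(y,z)$ can have quadratically many answers. For each value of $y$ the answers form a product, so there is a circuit of linear size.

We identify a query with a relational structure $\mathcal A$, a database with a structure $\mathcal B$ of size $N=\|\mathcal B\|$, and the result with the set $\operatorname{Hom}(\mathcal A,\mathcal B)$ of homomorphisms. The query is fixed and connected.

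Olteanu and Závodný [20] constructed circuits whose exponent is the fractional hypertree width of $\mathcal A$. The algorithms of [4, 19] bring the exponent arbitrarily close to the submodular width $\mathsf{subw}(\mathcal A)$. Berkholz and Vinall-Smeeth [5] showed that for bounded arity these exponents are optimal up to a constant factor. For unrestricted arity they obtained the exponent $\Omega(\mathsf{subw}(\mathcal A)^{1/4})$ [5, Theorem 2].

Our first result raises this exponent and extends the bound to a more general format. A *semidefinite lift* describes the convex hull of the answers by a semidefinite program (see Section 3).

**Theorem 1.** *There are constants $\varepsilon,w_0>0$ such that the following holds for every connected structure $\mathcal A$ with $w=\mathsf{subw}(\mathcal A)\ge w_0$. For some arbitrarily large structures $\mathcal B$, all $\{\cup,\times\}$-circuits and all semidefinite lifts for $\operatorname{Hom}(\mathcal A,\mathcal B)$ have size at least $\|\mathcal B\|^{\varepsilon w/\sqrt{\log w}}$.*

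One might expect the square root to be an artefact of the proof. Our second result, the main contribution, shows that nearly all of it is necessary.

**Theorem 2.** *There is a constant $C$ such that for every $w\ge16$ some connected structure $\mathcal A$ with $\mathsf{subw}(\mathcal A)\ge w$ has the following property. For every sufficiently large $\mathcal B$, the set $\operatorname{Hom}(\mathcal A,\mathcal B)$ is empty or has a $\{\cup,\times\}$-circuit of size at most $\|\mathcal B\|^{Cw\log\log w/\sqrt{\log w}}$.*

Thus $w^{1/4}$ can be replaced by $w/(\log w)^{1/2+o(1)}$, and the power $1/2$ is optimal for both circuits and lifts. The structures in Theorem 2 have very large arity. The theorem concerns the existence of circuits and makes no claim about the time needed to find them.

**Techniques.** For Theorem 1 we start, as [5] does, from Marx's highly connected sets [19]. They supply a separate flow for each cut. The theorem of Arora, Rao and Vazirani [2] turns these into one flow that crosses all balanced cuts. A net argument in the spirit of [10] makes the loss depend only on $w$. Our databases transmit a value along each path of this flow. To exclude small lifts we apply the theorem of Lee, Raghavendra and Steurer [17] to a Tseitin system. Such systems were used for linear lifts in [11].

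For Theorem 2 we use the fact that circuit size is bounded in terms of entropy functions, whereas submodular width ranges over all polymatroids. The Vámos polymatroid violates the Zhang–Yeung entropy inequality [25] by a factor $34/33$. We amplify this in three steps.

1. We add up many copies of it on a product space and subtract a large modular function. The difference can be negative. We unfold the space along one of Otto's acyclic groups [21], which makes the difference positive on all small non-empty sets.
2. We turn this local object into a polymatroid with $d$ distinguished sets. On these sets it beats every entropy function obeying the same size constraints by an average factor $\Omega(\sqrt d/\log d)$.
3. We place a copy at each vertex of the $d$-dimensional cube. The resulting polymatroid is large on every balanced cut, while each entropy function is small on some coordinate cut.

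**Further related work.** Abo Khamis, Ngo and Suciu [1] studied the entropic variant of submodular width and used the Zhang–Yeung inequality to separate entropic from polymatroid size bounds. Fan, Koutris and Zhao [9] related entropic width to semiring circuits. Closest to Theorem 2 is the work of Lanzinger, Merkl and Suciu [16], who give a 32-vertex graph whose entropic and submodular widths differ. Our construction separates the two by a factor $\Omega(\sqrt{\log w}/\log\log w)$. Schoell and Vinall-Smeeth [22] prove fine-grained circuit lower bounds through games and also treat restricted circuit classes.

Several ideas in our construction have earlier sources. Products amplify gaps between information inequalities in [6]. Step 1 borrows Hrushovski's predimensions [14] and the gluing along mirrors used for Coxeter groups [8]. The truncation in Step 2 is modelled on the matroids of Balcan and Harvey [3].

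## 2 Preliminaries

**Functions and Sets.** We put $[n]=\{1,\dots,n\}$ and take logarithms to base two. A set function $f$ is *submodular* if $f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y)$. It is a *polymatroid* if it is also monotone and $f(\emptyset)=0$. Polymatroids are *fractionally subadditive*: if sets $X_j$ with weights $b_j\ge0$ cover each element of $X$ with total weight at least one, then $f(X)\le\sum_j b_jf(X_j)$.

**Entropy.** A polymatroid $h$ is a *ZY-polymatroid* if any four sets $X_1,\dots,X_4$ satisfy
$$2h_1+2h_2+h_3+h_{34}+4h_{123}+h_{124}\ \le\ 3h_{12}+3h_{13}+3h_{23}+h_{14}+h_{24},\tag{ZY}$$
where $h_I=h(\bigcup_{i\in I}X_i)$. This is the expanded form of
$$2I(1;2)\le I(3;4)+I(3;12)+3I(1;2\mid3)+I(1;2\mid4).$$
Zhang and Yeung [25] proved that joint entropies of finite random variables satisfy it.

ZY-polymatroids are closed under non-negative combinations and under substitution $X\mapsto h(\bigcup_{x\in X}Z_x)$. They are also closed under conditioning $X\mapsto h(X\cup Z)-h(Z)$, because the coefficients on each side of (ZY) sum to 11.

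**Hypergraphs and Width Measures.** Two vertices of a hypergraph are adjacent if some edge contains both. Paths, cliques and components refer to this adjacency. A polymatroid on the vertices is *edge-dominated* if it is at most one on each edge. An additive edge-dominated polymatroid is a *fractional independent set*.

A *tree decomposition* assigns bags of vertices to the nodes of a tree. Each edge must lie in a bag, and the bags containing a given vertex must form a non-empty subtree. Every clique then lies in a bag. The *$f$-width* is the minimum, over tree decompositions, of the largest $f$-value of a bag. The *submodular width* is the supremum of the $f$-width over all edge-dominated polymatroids $f$.

**Structures and Homomorphisms.** Structures are finite and relational, and $\|\mathcal A\|$ counts their tuples. A homomorphism maps each tuple of each relation into the corresponding relation. The hypergraph of $\mathcal A$ has the universe $A$ as its vertex set, and the entries of each tuple form an edge. Widths of $\mathcal A$ are those of its hypergraph. We assume that this hypergraph is connected and that every vertex lies in an edge.

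## 3 Homomorphisms, Circuits and Lifts

A *$\{\cup,\times\}$-circuit* is a directed acyclic graph with one sink. Its sources are labelled by assignments $a\mapsto b$. Every other gate has two children and is labelled $\cup$ or $\times$. The children of a $\cup$-gate mention the same variables, and those of a $\times$-gate mention disjoint sets of variables. Evaluating the gates as unions and products yields a set of maps at the sink. The size is the number of gates.

Encode a map $\psi\colon A\to B$ by the vector in $\{0,1\}^{A\times B}$ with ones at the positions $(a,\psi(a))$. Let $P(\mathcal A,\mathcal B)$ be the convex hull of the encoded homomorphisms. A *semidefinite lift of size $s$* expresses this polytope as an affine image of an affine slice of the cone of positive semidefinite $s\times s$ matrices. The following simulation is standard (cf. [18]).

**Lemma 3.** *A circuit of size $s$ for $\operatorname{Hom}(\mathcal A,\mathcal B)$ yields a semidefinite lift of size at most $3s$.*

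*Proof.* Place a non-negative variable for each gate and each wire on the diagonal of a matrix. Require that the sink has value one and that every other gate equals the sum of its outgoing wires. Require also that a $\cup$-gate equals the sum of its incoming wires, and that a $\times$-gate equals each incoming wire. Coordinate $(a,b)$ is the total value of the sources labelled $a\mapsto b$.

A derivation of a homomorphism gives a feasible 0/1 point. Conversely, given a feasible point, descend from the sink. Enter both children of a $\times$-gate, and one child of a $\cup$-gate chosen in proportion to the wire values. No gate is entered twice, since the children of a $\times$-gate have disjoint variables. Hence each gate is entered with probability equal to its value. The image of the point is therefore the expectation of a random homomorphism. ∎

### 3.1 Upper Bounds From Entropy

The next lemma is a circuit version of the entropic bound for disjunctive Datalog in [1].

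**Lemma 4.** *Suppose that $\mathcal A$ has $h$-width at most $t$ for every edge-dominated ZY-polymatroid $h$. If $N=\|\mathcal B\|$ is sufficiently large, then $\operatorname{Hom}(\mathcal A,\mathcal B)$ is empty or has a circuit of size at most $N^{t+1}$.*

*Proof.* Implicit constants may depend on $\mathcal A$. Let $\mathcal S$ be a non-empty set of homomorphisms, so that $|\mathcal S|\le N^{\|\mathcal A\|}$. For $\psi\in\mathcal S$ and $X\subseteq A$, let $p_X(\psi)$ be the fraction of $\mathcal S$ agreeing with $\psi$ on $X$. Classify the maps $\psi$ by the integers $\ell_X=\lfloor-\log p_X(\psi)\rfloor$ for all $X$. There are at most $K=(\log N)^{O(1)}$ classes. Let $\mathcal S'$ be a largest one.

Let $H(X)$ be the entropy of the restriction to $X$ of a uniform element of $\mathcal S'$. This restriction takes at most $2^{\ell_X+1}$ values, each with probability at most $K2^{-\ell_X}$. It therefore takes at most $2K2^{H(X)}$ values.

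The function $H/\log N$ is an edge-dominated ZY-polymatroid. So in some tree decomposition, $\mathcal S'$ has at most $2KN^t$ restrictions to each bag. The join of these bag relations contains $\mathcal S'$. It consists of homomorphisms, because each edge lies in a bag. As an acyclic join, it has a circuit of size $O(KN^t)$ [20].

Start with all homomorphisms and repeatedly remove $\mathcal S'$. Nothing remains after $O(K\log N)$ rounds. Take the union of the circuits obtained. ∎

## 4 Submodular Width Lower Bound

This section proves Theorem 1. Fix $\mathcal A$ and its hypergraph $(A,E)$.

### 4.1 Preliminaries to the Proof

A *flow* gives non-negative weights to paths so that the paths meeting any one edge have total weight at most one. Its *value* is the total weight. An *$(X,Y)$-flow* uses only paths from $X$ to $Y$.

We use three known results. In the first, we set the weights outside Marx's highly connected set to zero.

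**Theorem 5** ([19, Theorem 5.1]). *There is $\lambda>0$ such that if $\mathsf{subw}(\mathcal A)>w$, then some fractional independent set $\mu$ has $\mu(A)\ge\frac23w-1$ and admits an $(X,Y)$-flow of value $\lambda\min(\mu(X),\mu(Y))$ for all disjoint $X,Y\subseteq A$.*

A random subset of a ground set defines a *cut distance* $\rho(u,v)$, the probability that it contains exactly one of $u,v$. Up to a factor four, this is a squared distance between unit vectors, and it obeys the triangle inequality. The structure theorem of [2] therefore gives the following.

**Theorem 6** ([2, Theorem 1]). *There is $b>0$ such that every list of $n\ge2$ points, repetitions allowed, with average cut distance at least $1/5$ has two sublists of length at least $bn$ at distance at least $b/\sqrt{\log n}$ from each other.*

The *psd rank* of a matrix is the least $s$ such that its entries can be written as $\operatorname{tr}(P_iQ_j)$ with positive semidefinite $s\times s$ matrices. Suppose a polytope has a lift of size $s$. Then evaluating non-negative affine functions on it at points of it gives a matrix of psd rank at most $s+1$ [12].

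**Theorem 7** ([17]). *Let $\varphi\colon\{\pm1\}^m\to\mathbb R_{\ge0}$ not be a sum of squares of polynomials of degree at most $t$. The matrix with entries $\varphi(x_J)$, indexed by $m$-sets $J\subseteq[n]$ and $x\in\{\pm1\}^n$, has psd rank $\Omega_\varphi((n/\log n)^{t/2})$.*

### 4.2 One Flow for All Cuts

Take $\mu$ from Theorem 5 and put $k=\mu(A)$. Call $X$ *balanced* if $k/3\le\mu(X)\le2k/3$. A path *crosses* $X$ if exactly one of its endpoints lies in $X$.

**Lemma 8.** *For sufficiently large $k$ there is a rational flow in which every balanced set is crossed by paths of total weight at least $\alpha$, where $\alpha=\Omega(k/\sqrt{\log k})$.*

*Proof.* Maximising $\alpha$ is a linear program with integer coefficients, so it has a rational optimum. Its dual provides edge weights $s(e)\ge0$ of total $\alpha$ and a random balanced set with cut distance $\rho$. These satisfy $s(P)\ge\rho(u,v)$ for every path $P$ from $u$ to $v$, where $s(P)$ is the weight of the edges meeting $P$.

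Every flow $F$ has $\sum_PF(P)s(P)\le\alpha$. Hence, if $X,Y$ are disjoint and all paths between them have $s(P)\ge r$, then
$$\alpha\ge\lambda r\min(\mu(X),\mu(Y)).\tag{1}$$
Put $r=c_1/\sqrt{\log k}$, and suppose for a contradiction that $\alpha<c_2rk$. Here $c_1,c_2>0$ are sufficiently small absolute constants.

Call $v$ *heavy* if $\sum_{e\ni v}s(e)\ge r$. Since $\mu(e)\le1$ for all edges, the heavy vertices have mass at most $\alpha/r\le k/20$. After deleting them, some component $K$ has mass above $0.9k$. Otherwise the components could be split into two groups of mass at least $k/20$, contradicting (1).

Choose a maximal set of *centres* in $K$ at pairwise $\rho$-distance above $4r$. We claim that there are at most $k$ centres. If there are at least two, follow a path inside $K$ from each centre towards another, and stop when its $s$-weight first reaches $r$. Each such segment has weight below $2r$. No edge meets two segments, since their centres would then be joined by a path of weight below $4r$. So there are at most $\alpha/r\le k$ centres.

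Assign each vertex of $K$ to a centre within distance $4r$. List a centre $\lfloor100m\rfloor$ times if its cluster has mass $m$. The list has length between $89k$ and $100k$. As the random set is balanced,
$$\sum_{u,v}\mu(u)\mu(v)\rho(u,v)\ge\tfrac49k^2.$$
Moving vertices to their centres loses at most $8rk^2$ from this sum. Restricting to $K$ and rounding discards mass at most $0.11k$, which loses at most $0.22k^2$. The list therefore has average distance at least $1/5$.

By Theorem 6, there are two unions of clusters, each of mass at least $0.89bk$, at distance at least $b/\sqrt{\log(100k)}-8r\ge r$. This contradicts (1). ∎

### 4.3 Defining the Bad Instances

Multiply the flow by a common denominator $q$. This gives a multiset $\mathcal P$ of $m$ paths, each with two distinct endpoints, such that every edge meets at most $q$ of them. Let $\partial X$ be the set of members of $\mathcal P$ that cross $X$. Then $|\partial X|\ge\alpha q$ for balanced $X$.

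For $p\colon\mathcal P\to[n]$, let $\psi_p(v)$ be the pair consisting of $v$ and the restriction of $p$ to the paths through $v$. The structure $\mathcal B_n$ has these pairs as its elements, and
$$R^{\mathcal B_n}=\{\psi_p(\bar a)\mid\bar a\in R^{\mathcal A},\ p\colon\mathcal P\to[n]\}.$$
Thus $n\le\|\mathcal B_n\|\le\|\mathcal A\|n^q$.

Suppose a homomorphism sends every $v$ to a pair with first component $v$. Consecutive vertices of a path share a tuple, so they agree on the value of that path. The homomorphism is therefore some $\psi_p$. It follows that the $\psi_p$ span a face of $P(\mathcal A,\mathcal B_n)$, obtained by setting coordinates to zero. A lift of the polytope restricts to a lift of this face of the same size.

### 4.4 Analysis

Assume $\alpha\ge10$ and $k>3$, and put $t=\lfloor\alpha q/5\rfloor\ge\alpha q/10$. Consider the multigraph on $A$ that joins the endpoints of each path in $\mathcal P$. No union of its components is balanced, so one component has mass above $2k/3$. Fix a vertex $o$ in it. Put $c(X)=-1$ if $o\in X$ and $c(X)=1$ otherwise.

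For $z\in\{\pm1\}^{\mathcal P}$ write $z^J=\prod_{P\in J}z_P$, and define
$$\varphi(z)=\sum_{v\in A}\frac{1-c(\{v\})\,z^{\partial\{v\}}}2\ -\ 1.$$
The following argument is that of Grigoriev [13] and Schoenebeck [23], with vertex weights.

**Lemma 9.** *The function $\varphi$ is non-negative, but is not a sum of squares of polynomials of degree at most $t$.*

*Proof.* The signs $c(\{v\})z^{\partial\{v\}}$ multiply to $-1$. At least one is therefore negative, and $\varphi\ge0$.

Call $X$ *small* if $\mu(X)<k/3$ and $|\partial X|\le2t$. Singletons are small because $q\le t$. If $X,X'$ are small, then $X\triangle X'$ has mass below $2k/3$ and is crossed by at most $4t<\alpha q$ paths. Its mass is thus below $k/3$.

Define a linear functional by $\tilde{\mathbb E}z^{\partial X}=c(X)$ for small $X$, and let it vanish on all other multilinear monomials. This is well defined: if $\partial X=\partial X'$, then $X\triangle X'$ is a union of components of total mass below $k/3$, so it avoids $o$. We have $\tilde{\mathbb E}\varphi=-1$.

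For sets $J,J'\subseteq\mathcal P$ of size at most $t$, write $J\sim J'$ if $J\triangle J'=\partial X$ for a small $X$. By the above, this is an equivalence relation. The matrix $(\tilde{\mathbb E}z^Jz^{J'})$ vanishes between different classes. On the class of $J_0$ its entries are $(\tilde{\mathbb E}z^Jz^{J_0})(\tilde{\mathbb E}z^{J'}z^{J_0})$. The matrix is therefore positive semidefinite, and $\tilde{\mathbb E}$ is non-negative on the squares in question. ∎

*Proof of Theorem 1.* For large $w$, Theorem 5 gives $k\ge w/2$, and Lemma 8 gives $\alpha=\Omega(w/\sqrt{\log w})$.

Fix $x\in\{\pm1\}^n$ and substitute $z_P=x_{p(P)}$ in $\varphi$. The summand for $v$ then depends only on $\psi_p(v)$. So $x$ defines an affine function that is non-negative on our face. Order $\mathcal P$ and evaluate these functions at the $\psi_p$ with $p$ increasing. This gives the matrix of Theorem 7.

Every lift thus has size $\Omega((n/\log n)^{\alpha q/20})$, and by Lemma 3 so does every circuit. For large $n$ this exceeds $\|\mathcal B_n\|^{\alpha/21}$. ∎

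## 5 A Nearly Matching Upper Bound

We turn to Theorem 2. Most of the work goes into the following gadget.

**Theorem 10.** *For every $d\ge2$ there are a finite set $S$, partitioned into $S_1,\dots,S_d$, and a polymatroid $f$ on $S$ such that:*

1. *$f$ is at most $1/2$ on singletons;*
2. *$f(\bigcup_{i\in I}S_i)\ge\sqrt{d|I|}$ for all $I\subseteq[d]$;*
3. *if a ZY-polymatroid $h$ satisfies $h(Z)\le1$ whenever $f(Z)\le1$, then $\sum_ih(S_i)=O(d\log d)$, with an absolute implicit constant.*

For comparison, $\sum_if(S_i)\ge d^{3/2}$.

### 5.1 Preliminaries to the Proof

If a group $G$ is generated by $\Sigma$ and $\alpha\subseteq\Sigma$, let $G_\alpha$ be the subgroup generated by $\alpha$. By a *coset* we mean a set $gG_\alpha$.

The next theorem is due to Otto [21]. It combines the existence of finite $N$-acyclic covering groups with the acyclicity of their coset hypergraphs; see also [7, Lemma 3.4 and Sections 3.1.2–3.1.3].

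**Theorem 11.** *Let $G_0$ be a finite group generated by a set $\Sigma$ of non-trivial involutions, and let $N\ge3$. There is a finite group $G$, generated by involutions also named by $\Sigma$, with a generator-preserving homomorphism onto $G_0$, such that:*

1. *$G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$ for all $\alpha,\beta\subseteq\Sigma$;*
2. *any at most $N$ pairwise intersecting cosets have a common element;*
3. *the intersection graph of any at most $N$ cosets is chordal.*

We need one consequence, which plays the role of finding a leaf in a tree.

**Lemma 12.** *Let $\mathcal C$ be a non-empty family of at most $N/|\Sigma|$ cosets other than $G$. There are $g\in G$ and $\sigma\in\Sigma$ such that $gG_{\Sigma\setminus\{\sigma\}}$ includes a member of $\mathcal C$, and every member that it includes contains $g$.*

*Proof.* Consider all cosets of the form $gG_{\Sigma\setminus\{\sigma\}}$ that include a member of $\mathcal C$. There are at most $N$ of them. Their intersection graph is chordal, so the neighbours of some coset $K$ form a clique. Choose $g$ in $K$ and in all its neighbours.

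Let $C=g'G_\alpha\in\mathcal C$ lie in $K$. Each coset $g'G_{\Sigma\setminus\{\sigma'\}}$ with $\sigma'\notin\alpha$ meets $K$, and so contains $g$. By Theorem 11(1), these cosets intersect in exactly $C$. ∎

We also need the robust form [15] of Talagrand's isoperimetric inequality [24], for which we give a standard semigroup proof. Write $x^{(i)}$ for $x\in\{\pm1\}^d$ with coordinate $i$ flipped.

**Lemma 13.** *Let $\chi\colon\{\pm1\}^d\to\{\pm1\}$, and let sets $I_x\subseteq[d]$ satisfy $i\in I_x\cup I_{x^{(i)}}$ whenever $\chi(x)\ne\chi(x^{(i)})$. Then $\operatorname{Var}\chi\le\pi\,\mathbb E_x\sqrt{|I_x|}$.*

*Proof.* View $\chi$ as a multilinear polynomial with partial derivatives $\chi_i$. Comparing coefficients gives
$$\operatorname{Var}\chi=\int_0^1\sum_i\mathbb E_x[\chi_i(x)\chi_i(\rho x)]\,d\rho.$$
Let $y$ have independent $\pm1$ coordinates with means $\rho x_i$. The functions $(y_i-\rho x_i)/\sqrt{1-\rho^2}$ are orthonormal, and their inner products with $\chi(y)$ are $\sqrt{1-\rho^2}\,\chi_i(\rho x)$. Bessel's inequality yields $\sum_i\chi_i(\rho x)^2\le1/(1-\rho^2)$.

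Now $|\chi_i(x)|$ indicates whether $\chi(x)\ne\chi(x^{(i)})$, and $\chi_i$ does not depend on coordinate $i$. The integrand is therefore at most
$$2\,\mathbb E_x\sum_{i\in I_x}|\chi_i(\rho x)|\le\frac{2\,\mathbb E_x\sqrt{|I_x|}}{\sqrt{1-\rho^2}}.$$
Integrating proves the lemma. ∎

### 5.2 A Local Gadget

Our first gadget behaves well only on sets of size at most $L$. It is essential that the parameter $s$ below does not depend on $L$.

**Lemma 14.** *There is an absolute constant $c$, and for each $d\ge2$ an integer $s\ge1$, with the following property. For every $L\ge3$ there are a finite set $U$ partitioned into $U_1,\dots,U_d$, a submodular function $\delta\colon2^U\to\mathbb R$ with $\delta(\emptyset)=0$, and random non-empty sets $Y_i\subseteq U_i$ of size at most $s$, such that:*

1. *$\delta(X)\ge|X\cap U_i|$ for all $i$ and all $X$ with $|X|\le L$;*
2. *if a ZY-polymatroid $h$ satisfies $h(X)\le\delta(X)$ whenever $|X|\le s$ and $\delta(X)\le s$, then $\sum_i\mathbb E[h(Y_i)/|Y_i|]\le c$.*

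We describe the construction and then verify the two properties.

**The Vámos Polymatroid.** Call the subsets of $[4]$ on the left of (ZY) *high* and those on the right *low*. Let $a(I)$ be the coefficient of $I$. The Vámos polymatroid $\nu$ on $[4]$ has value 2 on singletons, 3 on low pairs, and 4 on all other non-empty sets. Put $\gamma(I)=\nu(I)/|I|-3/2$:

| $I$ | singletons and $\{3,4\}$ | low pairs | triples | $[4]$ |
|---|---|---|---|---|
| $\gamma(I)$ | $1/2$ | $0$ | $-1/6$ | $-1/2$ |

Note that $\gamma$ does not increase when $I$ grows.

Draw independent high sets with probabilities $a(I)|I|/22$. Their $\gamma$-values have mean $\frac7{22}\cdot\frac12-\frac{15}{22}\cdot\frac16=\frac1{22}$, so the partial sums tend to infinity almost surely. Fix an absolute constant $\kappa\in\mathbb N$ such that, with probability at least $3/4$, no partial sum is below $-\kappa$. Then fix $n\ge2d$ such that the $n$-th partial sum is at least $d$ with probability at least $3/4$.

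**Boxes.** A *box* is a product $T=T_1\times\dots\times T_n$ of non-empty subsets of $[4]$. Put $\gamma(T)=\sum_j\gamma(T_j)$. Let $T^{[j]}$ be the box obtained by replacing $T_j$ with $[4]$.

A box has *level* $j$ if its first $j$ factors are high and the others are low. We then put $a(T)=\prod_{j'}a(T_{j'})$. Such a box is *safe* if all partial sums of $\gamma(T_1),\dots,\gamma(T_j)$ are at least $-\kappa$ and, when $j=n$, also $\gamma(T)\ge d$. By our choices,
$$\sum_{T\text{ safe of level }n}a(T)|T|\ge22^n/2.\tag{2}$$

**Pieces and Mirrors.** Let $\Omega=[4]^n\times[d]^2$. A point $(v,u)\in\Omega$ has *colour* $i$ if $u\in\{i\}\times[d]$. A *transversal* is a set $\tau\subseteq[d]^2$ with exactly one element in each row $\{i\}\times[d]$. We use two kinds of subsets of $\Omega$, called *pieces*:

- *thin* pieces $T^{[j]}\times\tau$, where $j\in[n]$, $T$ is safe of level $j-1$, and $\tau$ is a transversal;
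- *thick* pieces $T\times[d]^2$, where $T$ is safe of level $n$.

Each safe box $T$ of level $j\ge1$ and each transversal $\tau$ define a generator $\sigma=(T,\tau)$. It is a transposition on the set of pieces, and it has a *mirror* $\Omega_\sigma$:

| level | pieces exchanged | mirror |
|---|---|---|
| $j<n$ | $T^{[j]}\times\tau$ and $T^{[j+1]}\times\tau$ | $T\times[d]^2$ |
| $j=n$ | $T^{[n]}\times\tau$ and $T\times[d]^2$ | $T\times\tau$ |

The two pieces intersect in $T\times\tau$, so distinct generators are distinct transpositions. Both pieces also meet the mirror in exactly $T\times\tau$. No point lies in all mirrors, as the level-one boxes starting with $\{1\}$ and $\{2\}$ show.

The generators act transitively on the pieces. From any piece we can descend to one of the form $T^{[1]}\times\tau$. From there, choosing the high factor $\{1\}$ in every step leads to $\{1\}^n\times[d]^2$.

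**Unfolding.** Let $\Sigma$ be the set of generators. Apply Theorem 11 to the group they generate, with $N=L|\Sigma|$. The resulting group $G$ acts on the pieces from the right. Fix a piece $P$ and put $P_g=P\cdot g$. By transitivity, all pieces occur equally often among the $P_g$.

For a point or subset $p$ of $\Omega$, let $\alpha(p)$ consist of the generators whose mirror meets $p$. For $p\in P_g$ define
$$\iota_g(p)=(p,\,gG_{\alpha(p)}).$$
Let $U$ be the set of all these pairs, and let $U_i$ contain those for which $p$ has colour $i$. If $\sigma\in\alpha(p)$, then $p\in P_g$ if and only if $p\in P_{g\sigma}$. Consequently, $(p,C)\in U$ implies $p\in P_g$ for *every* $g\in C$.

A *$j$-line* of $\Omega$ consists of four points that differ only in $v_j$. A *colour line* is a set $\{v\}\times[d]^2$. If $p$ lies on the line $\ell$, we say that $\iota_g(p)$ lies on the *lifted line* $(\ell,gG_{\alpha(\ell)})$. This is well defined because $\alpha(p)\subseteq\alpha(\ell)$.

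For $X\subseteq U$, let $\operatorname{col}(X)$ count the lifted colour lines that meet $X$. For a lifted $j$-line $\Lambda$, let $X_\Lambda\subseteq[4]$ be the set of values $v_j$ of the elements of $X$ on $\Lambda$. Define $\delta$ by
$$d\cdot\delta(X)=d\cdot\operatorname{col}(X)+\sum_{j=1}^n\ \sum_{\Lambda\text{ lifted }j\text{-line}}\nu(X_\Lambda)-\Big(\frac{3n}2-\kappa-3\Big)|X|.\tag{3}$$
Every line contributes a polymatroid and the last term is modular, so $\delta$ is submodular.

*Proof of Lemma 14(1).* Let $0<|X|\le L$. By induction it suffices to find a non-empty $Q\subseteq X$ such that
$$\Delta:=d\big(\delta(X)-\delta(X\setminus Q)\big)\ge d\,|Q\cap U_i|.$$
Apply Lemma 12 to the cosets occurring in $X$. We obtain $g$ and $\sigma=(T,\tau)$ such that
$$X^*=\{(p,C)\in X\mid C\subseteq gG_{\Sigma\setminus\{\sigma\}}\}$$
is non-empty and all its cosets contain $g$. By Theorem 11(1), its elements have $\sigma\notin\alpha(p)$. Thus $X^*\subseteq\iota_g(P_g\setminus\Omega_\sigma)$, and we may name its elements by their points $(v,u)$.

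If a line $\ell$ through a point of $X^*$ misses $\Omega_\sigma$, then $gG_{\alpha(\ell)}\subseteq gG_{\Sigma\setminus\{\sigma\}}$. Its lift therefore meets $X$ only in $X^*$.

We choose $Q\subseteq X^*$ below. Call a lifted line *private* if it meets $X$ only in $Q$. Deleting $Q$ removes the whole contribution of each private line to (3), and increases the contribution of no line. Suppose all points of $Q$ have $v$ in a box $\Gamma$. Distinct elements of $Q$ on a $j$-line have distinct values $v_j\in\Gamma_j$. So a private $j$-line contributes at least $3/2+\gamma(\Gamma_j)$ per element of $Q$ on it.

*Case 1: some point of $X^*$ has $v\notin T$.* Let $Q$ consist of all such points, and let $\Gamma$ be the box underlying $P_g$. A line through a point of $Q$ has a private lift if it misses $T\times[d]^2$. This applies to its colour line. It also applies to all but at most one of its $j$-lines, since an exception requires $j$ to be the only coordinate with $v_j\notin T_j$. As $3/2+\gamma(\Gamma_j)\le2$, we get
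$$\Delta\ge d\cdot\operatorname{col}(Q)+(\gamma(\Gamma)+\kappa+1)|Q|.$$
If $P_g$ is thin, then $\gamma(\Gamma)\ge-\kappa-1/2$. Moreover $\operatorname{col}(Q)\ge|Q\cap U_i|$, because a transversal has one element of each colour. If $P_g$ is thick, then $\gamma(\Gamma)\ge d$. Either way the required bound follows.

*Case 2: all points of $X^*$ have $v\in T$.* These points avoid the mirror, so $T$ has level $n$ and they all have $u\notin\tau$. Every $j$-line through them misses the mirror. With $Q=X^*$ we get $\Delta\ge(\gamma(T)+\kappa+3)|Q|\ge d|Q|$. ∎

*Proof of Lemma 14(2).* Put $s=(\kappa+4)d4^n$. Choose a safe box $T$ of level $n$ with probability proportional to $a(T)|T|$. Then choose $g$ uniformly with $P_g=T\times[d]^2$, and put $Y_i=\iota_g(T\times\{i\}\times[d])$. This set has size $d|T|\le s$.

Let $h$ be as in the statement. For a piece $P$ and $X\subseteq P$, let $h_P(X)$ be the average of $h(\iota_g(X))$ over all $g$ with $P_g=P$. Each $h_P$ is a ZY-polymatroid.

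Suppose $\sigma=(T,\tau)$ exchanges $P$ and $P'$. The maps $\iota_g$ and $\iota_{g\sigma}$ agree on $T\times\tau$, so the bijection $g\mapsto g\sigma$ shows that $h_P(T\times\tau)=h_{P'}(T\times\tau)$. Call this value $\bar h(T,\tau)$. For $T$ of level zero, define $\bar h(T,\tau)$ using the piece $T^{[1]}\times\tau$. With $\tau$ uniformly random, put
$$H_j=\sum_{T\text{ safe of level }j}a(T)\,\mathbb E_\tau\bar h(T,\tau).$$

For $T$ of level zero, each set $\iota_g(T\times\tau)$ has $d2^n$ elements, and by (3) its $\delta$-value is $(\kappa+4)2^n$. The weights $a(T)$ at this level sum to $11^n$. Hence $H_0\le(\kappa+4)22^n$.

Next take a thin piece $P=\Gamma\times\tau$ with $\Gamma_j=[4]$. Apply (ZY) to $h_P$ and the four slices $v_j=1,\dots,4$. Multiply by $\prod_{j'\ne j}a(\Gamma_{j'})$, sum over $\Gamma$, and average over $\tau$. The right-hand side becomes $H_{j-1}$. The left-hand side is $H_j$ plus non-negative terms for unsafe boxes. Therefore
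$$H_n\le\dots\le H_0\le(\kappa+4)22^n.\tag{4}$$

It remains to pass from transversals to rows. Let $\phi$ be any polymatroid on $[d]^2$, let $R_i=\{i\}\times[d]$, and reveal $\tau$ row by row. By submodularity and monotonicity, the expected increase of $\phi$ in step $i$ is at least $(\phi(R_i)-\mathbb E\phi(\tau))/d$. Summing gives $\sum_i\phi(R_i)\le2d\,\mathbb E\phi(\tau)$.

Apply this to $\phi(Z)=h_{T\times[d]^2}(T\times Z)$ in each thick piece. With (2) and (4) we obtain
$$\sum_i\mathbb E\frac{h(Y_i)}{|Y_i|}\le\frac{2dH_n}{d\cdot22^n/2}\le4(\kappa+4)=:c.\qquad∎$$

### 5.3 From Local to Global

We now represent the elements of $U$ by overlapping events in a probability space. A bounded number of these events covers most of the space. This lets us truncate the function before sets of size above $L$ become relevant.

Put $k=16d^2s$ and apply Lemma 14 with $L=dk$. Let $S_i$ be the set of maps $\omega\colon U_i\to[k]$, and let $S=\bigcup_iS_i$. Let $\mu$ be the probability measure that picks $i$ uniformly and then $\omega\in S_i$ uniformly. For $X\subseteq U\times[k]$ define
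$$\widehat X=\{\omega\in S\mid\omega(u)=b\text{ for some }(u,b)\in X\},\qquad D(X)=\frac1k\sum_{b\in[k]}\delta(\{u\mid(u,b)\in X\}).$$
For $M\ge1$ and $Z\subseteq S$ put
$$\Phi_M(X,Z)=D(X)-\frac M{dk}|X|+M\mu(Z\cup\widehat X).$$
This function is jointly submodular in $(X,Z)$ and monotone in $Z$. Call $X$ *admissible* if $|X|\le dk$ and $D(X)\le1/(2M)$, and set
$$f_M(Z)=\min\Big\{\frac1{4M},\ \min_{X\text{ admissible}}\Phi_M(X,Z)\Big\}.$$

**Lemma 15.** *The function $f_M$ is a polymatroid. It satisfies $f_M(Z)\le M\mu(Z)$ for all $Z$, and $f_M(\widehat X)\le D(X)$ for admissible $X$. Moreover,*
$$f_M\Big(\bigcup_{i\in I}S_i\Big)\ge\min\Big\{\frac1{4M},\frac{M|I|}{2d}\Big\}.$$

*Proof.* Let $|X|\le dk$ and put $y_i=|X\cap(U_i\times[k])|/k$. Lemma 14(1) gives $0\le y_i\le D(X)$. Within $S_i$, each event $\omega(u)=b$ has probability $1/k$. Two distinct such events occur together with probability at most $1/k^2$. Inclusion–exclusion gives
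$$\frac{|X|}{dk}\ge\mu(\widehat X)\ge\frac1d\sum_i\Big(y_i-\frac{y_i^2}2\Big)\ge\frac{|X|}{dk}-\frac{D(X)^2}2.$$
If also $D(X)\le1/M$, it follows that
$$\Phi_M(X,Z)\ge D(X)/2+M\mu(Z\setminus\widehat X).\tag{5}$$

The two upper bounds follow by evaluating $\Phi_M(\emptyset,Z)$ and $\Phi_M(X,\widehat X)$. The lower bound follows from (5), since for admissible $X$ the set $\widehat X$ covers at most half of each $S_i$. The function $f_M$ is monotone, and (5) shows that $f_M(\emptyset)=0$.

For submodularity, take $Z$ and $Z'$. If either has value $1/(4M)$, monotonicity suffices. Otherwise choose admissible minimisers $X$ and $X'$. Each has size at most $dk/2$, because its numbers $y_i$ are at most $1/2$.

So $X\cap X'$ and $X\cup X'$ have size at most $dk$. Their $D$-values are non-negative and sum to at most $1/M$. By (5), each of the two sets is either admissible or has all its $\Phi_M$-values above $1/(4M)$. Hence
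$$f_M(Z\cap Z')+f_M(Z\cup Z')\le\Phi_M(X\cap X',Z\cap Z')+\Phi_M(X\cup X',Z\cup Z')\le f_M(Z)+f_M(Z').\qquad∎$$

*Proof of Theorem 10.* Let $M$ range over the powers of two in $[1,\sqrt d]$. Let $m$ be their number, so that $m=O(\log d)$ and $m\le d$. Put $f=4d\sum_Mf_M$.

Since $f\le8d^2\mu$, every set of measure at most $s/k$ has $f$-value at most $1/2$. This proves property 1. For property 2 with $I\neq\emptyset$, choose $M$ with $\frac12\sqrt{d/|I|}<M\le\sqrt{d/|I|}$ and apply Lemma 15.

Let $h$ be as in property 3. We first condition $h$ so that it is comparable to $f$ on small sets. Choose an inclusion-maximal $Z_0$ with $f(Z_0)\le1$ and $h(Z_0)\ge2f(Z_0)$. Then $h(Z_0)\le1$, and so $f(Z_0)\le1/2$. Put $h'(Z)=h(Z\cup Z_0)-h(Z_0)$.

If $f(Z)\le1/2$ and $Z\not\subseteq Z_0$, maximality gives $h(Z\cup Z_0)<2f(Z\cup Z_0)\le2f(Z)+h(Z_0)$. Thus
$$h'(Z)\le2f(Z)\quad\text{whenever }f(Z)\le1/2.\tag{6}$$

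For $X\subseteq U$ and $b\in[k]$ write $X^b=\widehat{X\times\{b\}}$. If $|X|\le s$ and $\delta(X)\le s$, then $X\times\{b\}$ is admissible for all our $M$. Hence $f(X^b)\le4dm\,\delta(X)/k\le1/2$. By (6), the ZY-polymatroid $X\mapsto\frac k{8dm}h'(X^b)$ meets the hypothesis of Lemma 14(2). Summing over $b$ yields
$$\sum_i\mathbb E\sum_{b\in[k]}\frac{h'(Y_i^b)}{|Y_i|}\le8cdm.\tag{7}$$

The weighted sets in (7) cover a point $\omega\in S_i$ with total weight $\mathbb E[|\omega(Y_i)|/|Y_i|]$. Call $\omega$ *bad* if this weight is below $1/2$. For a fixed $Y$, the difference $|Y|-|\omega(Y)|$ is at most the number of pairs in $Y$ on which $\omega$ agrees. So the mean of $1-|\omega(Y)|/|Y|$ over $\omega$ is at most $s/(2k)$.

By Markov's inequality, the set of bad points has measure at most $s/k$. By (6), its $h'$-value is at most one. Applying fractional subadditivity and (7) to the remaining points gives
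$$\sum_ih(S_i)\le d\,h(Z_0)+\sum_ih'(S_i)\le2d+16cdm=O(d\log d).\qquad∎$$

### 5.4 Defining the Queries

Take $S$ and $f$ from Theorem 10. The structure $\mathcal A_d$ has universe $\{\pm1\}^d\times S$. Write $S_{x,i}=\{x\}\times S_i$. Its hypergraph has two kinds of edges:

- all non-empty sets $\{x\}\times Z$ with $f(Z)\le1$;
- all pairs with one element in $S_{x,i}$ and the other in $S_{x^{(i)},i}$.

Each edge has its own relation, containing one tuple that lists the edge. By Theorem 10(1), every set $\{x\}\times S$ is a clique. In particular, $\mathcal A_d$ is connected.

### 5.5 Analysis

**Lemma 16.** $\mathsf{subw}(\mathcal A_d)\ge2^d\sqrt d/5$.

*Proof.* The polymatroid $F(X)=\sum_xf(\{\omega\mid(x,\omega)\in X\})$ is edge-dominated, by Theorem 10(1). Consider any tree decomposition. For each $x$ choose a node $t_x$ whose bag contains $\{x\}\times S$. There is a node $t$ such that each component of the tree without $t$ contains $t_x$ for at most half of all $x$. Let $\beta$ be its bag.

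Group the points $x$ by the component of $t_x$, making a singleton group whenever $t_x=t$. Some union of groups contains between a quarter and three quarters of the cube. Its $\pm1$ indicator $\chi$ has variance at least $3/4$.

Put $I_x=\{i\mid S_{x,i}\subseteq\beta\}$. Suppose $\chi(x)\ne\chi(x^{(i)})$, and that both $S_{x,i}$ and $S_{x^{(i)},i}$ have an element outside $\beta$. These two elements form an edge. Yet they occur only in different components of the tree without $t$, which is impossible.

Lemma 13 therefore applies. With Theorem 10(2) it gives
$$F(\beta)\ge\sum_x\sqrt{d|I_x|}\ge\frac3{4\pi}2^d\sqrt d.\qquad∎$$

**Lemma 17.** *For every edge-dominated ZY-polymatroid $h$, the $h$-width of $\mathcal A_d$ is $O(2^d\log d)$.*

*Proof.* By Theorem 10(3), there is $K=O(d\log d)$ with $\sum_ih(S_{x,i})\le K$ for all $x$. By averaging, every subcube $Q$ of dimension $r\ge1$ has a free direction $i$ such that $W_Q=Q\times S_i$ satisfies $h(W_Q)\le2^rK/r$.

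Split the cube recursively along these directions. This gives a binary tree of subcubes. Let the bag of a node be the union of the sets $W_Q$ over its non-leaf ancestors, counting each node as its own ancestor.

Direction $i$ is used exactly once on the way from the root to the leaf $\{x\}$. The elements of $S_{x,i}$ and $S_{x^{(i)},i}$ occur precisely in the subtree rooted at that node. So occurrences are connected, and the bag of $\{x\}$ contains every edge meeting $\{x\}\times S$. We have a tree decomposition, and each bag has $h$-value at most
$$K\sum_{r=1}^d\frac{2^r}r=O(K2^d/d)=O(2^d\log d).\qquad∎$$

*Proof of Theorem 2.* Take the least $d$ with $2^d\sqrt d/5\ge w$. Then $d=\Theta(\log w)$ and $2^d=O(w/\sqrt{\log w})$. Lemma 16 gives $\mathsf{subw}(\mathcal A_d)\ge w$. Lemmas 4 and 17 give circuits with exponent $O(2^d\log d)=O(w\log\log w/\sqrt{\log w})$. ∎

## 6 Conclusions

Among connected queries of submodular width at least $w$, the smallest worst-case exponent of circuit size lies between $\Omega(w/\sqrt{\log w})$ and $O(w\log\log w/\sqrt{\log w})$. The same holds for semidefinite lifts. So the linear dependence on the width proved in [5] for bounded arity fails for unrestricted arity, and a single non-Shannon inequality accounts for almost the whole loss.

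Two questions remain. First, we have not removed the factor $\log\log w$. It enters only through the sum over the scales $M$ in Section 5.3, and a version of Theorem 10 with $O(d)$ in place of $O(d\log d)$ would make the bounds match. Second, Lemma 4 inspects the whole query result. Can circuits of the size promised by Theorem 2 be computed from the database in comparable time?
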